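# A convergent method for all monotone variational inequalities over a closed convex set exists exactly when its intrinsic core is nonempty

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We determine when one method, evaluating the operator only at points of $C$, can solve every solvable variational inequality with a monotone operator $F:C\to H$. No continuity or boundedness is assumed, and solutions are understood in Minty's sense. Such a method exists if and only if $C$ has nonempty intrinsic core, that is, an algebraic interior point relative to its affine hull. Given such a point, an explicit regularized projection method converges in norm to the solution selected by any strongly monotone regularizer. If there is no such point, every deterministic method fails to converge, even weakly, to a minimizer of some convex function that is subdifferentiable throughout $C$ and attains its minimum. Every randomized method then fails on some such function with probability greater than $1/4$. For bounded $C$, the same condition decides whether these functions can be minimized to a prescribed accuracy by a deterministic method that stops. For separable $C$, two successive limits always suffice to find their minimum-norm minimizers.

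**MSC:** Primary 47J20; 47H05; secondary 47J25; 90C25

**Keywords:** monotone variational inequality; intrinsic core; iterative regularization; strong convergence; Hilbert space

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:C\to H$ be monotone. The variational inequality for $F$ asks for $p\in C$ with

$$\langle Fp,x-p\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$

When $F$ may be discontinuous, one uses Minty's form of the problem,

$$\langle Fx,x-p\rangle\ge0\quad\text{for all }x\in C.\tag{1.2}$$

We write $S$ for the set of all $p\in C$ satisfying (1.2). The two forms agree for hemicontinuous $F$ [1, 2]. Form (1.2) also covers nonsmooth convex minimization, with $F$ any choice of subgradients.

The classical explicit methods impose further conditions on $F$. Korpelevich's extragradient method [3] uses Lipschitz continuity. Norm convergence can be obtained by iterative regularization, which goes back to Bakushinskii and Polyak [4] and Bruck [5]. With a strongly monotone regularizer $R$ it reads

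$$x_{n+1}=P_C[x_n-\alpha_nRx_n-\beta_nFx_n].\tag{1.3}$$

Xu and Xu [6] analyzed (1.3) for Lipschitz continuous operators. Zhou, Zhou and Feng [7] asked whether Lipschitz continuity can be weakened or removed. They proved convergence when $F$ and $R$ are hemicontinuous and generalized Lipschitz continuous, meaning that their increments are bounded by a multiple of $1+\|x-y\|$.

Many other explicit methods allow non-Lipschitz operators; see [8–12] and, for recent work, [13, 14]. As far as we know, the infinite-dimensional results all retain some continuity or boundedness hypothesis, or obtain local boundedness from an interior point of the domain through Rockafellar's theorem [15]. Many constraint sets have no interior point, and on them local boundedness can fail at the solution itself.

**Example 1.1** Let $C=\{x\in\ell^2:|x_k|\le4^{-k}\}$ and $f(x)=\max_k2^k|x_k|$. The maximum is attained, so $f$ has a subgradient in $\ell^2$ at every point of $C$. Every subgradient at $\frac12 4^{-k}e_k$ has $k$th coordinate $2^k$. Hence every choice of subgradients is unbounded near the minimizer $0$.

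This leads to the strongest form of the question in [7].

**Question** For which sets $C$ is there a method that converges under monotonicity and solvability alone?

We answer it completely. A point $c\in C$ is a *core point* if every segment in $C$ ending at $c$ can be prolonged beyond $c$ within $C$:

$$\text{for each }x\in C\text{ there is }t>0\text{ with }c+t(c-x)\in C.\tag{1.4}$$

The core points form the *intrinsic core* $\operatorname{icr}C$; see [16].

If $\operatorname{icr}C\ne\emptyset$, a variant of (1.3) converges in norm for every monotone $F$ with $S\neq\emptyset$ and every strongly monotone $R$. It starts at a core point and evaluates the operators at averages of its iterates. If $\operatorname{icr}C=\emptyset$, no method that evaluates $F$ at points of $C$ converges to a solution of every solvable problem. This remains so for convex minimization, with function values available and only weak convergence required.

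**Example 1.2** The center of a centrally symmetric set is a core point. This covers the set in Example 1.1, boxes $\{a\le x\le b\}$ in $L^2$ with $a,b\in L^2$, and the ball $\{x\in\ell^2:\sum|x_k|\le1\}$. Finite-dimensional sets and sets with interior also have core points.

In contrast, the cone $\ell^2_+$ and the simplex $\{x\in\ell^2_+:\sum x_k\le1\}$ have none. Given $c$ in either set, choose $k_1<k_2<\cdots$ with $c_{k_i}\le4^{-i}$. Then $x=\sum_i2^{-i}e_{k_i}$ violates (1.4). Thus the $\ell^1$-ball admits a universal method, while its positive part does not.

Example 1.1 shows that a core point does not restore local boundedness. We replace local boundedness by an inequality, valid for every monotone operator on the closed convex hull of a null sequence (Theorem 3.1).

Section 2 fixes the notion of a method and collects three lemmas. Section 3 proves the inequality, the convergence theorem and the impossibility theorem. Section 4 applies them to convex minimization, maximal monotone operators and pseudocontractions.

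## 2 Preliminaries

Throughout, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection, which is nonexpansive. Weak convergence is written $\rightharpoonup$, and $B(x,\rho)$ is an open ball. A convex combination is *rational* if its finitely many coefficients are rational.

An operator $F:C\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\eta$-strongly monotone*, where $\eta>0$, if the left side is at least $\eta\|x-y\|^2$. It is *hemicontinuous* if it is weakly continuous along segments. We mostly use monotonicity in the form

$$\langle Fy,x-y\rangle\le\langle Fx,x-y\rangle.\tag{2.1}$$

A *convex pair* $(f,F)$ consists of maps $f:C\to\mathbb R$ and $F:C\to H$ with

$$f(x)\ge f(y)+\langle Fy,x-y\rangle\quad\text{for all }x,y\in C.$$

Then $F$ is monotone and $f$ is convex and lower semicontinuous. In particular, $f$ is continuous on every segment in $C$.

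A *method on $C$* works in steps. At step $n$ it chooses a query $y_n\in C$, receives the answer $Fy_n$, and outputs a point $x_n\in H$. For a convex pair, the answer also includes $f(y_n)$. Queries and outputs are arbitrary functions of the answers received so far, and they may depend on $C$ in any way. In a *randomized* method they also depend on a random seed. We then require them to be strongly measurable whenever each answer is a Borel function of its query.

**Lemma 2.1** *Let $F:C\to H$ be monotone. Then $S$ is closed and convex. Moreover:*

*(i) if $F$ is hemicontinuous, $S$ is the solution set of (1.1);*

*(ii) if $(f,F)$ is a convex pair, $S$ is the set of minimizers of $f$;*

*(iii) if $F$ is a selection of a maximal monotone operator $T$ with domain $C$, then $S=T^{-1}0$.*

*Proof* The first assertion is clear, and (i) is Minty's lemma [1, 2]. Minimizers of $f$ and zeros of $T$ clearly satisfy (1.2). Conversely, let $p\in S$, $x\in C$ and $x_t=p+t(x-p)$ with $0<t<1$. Then $\langle Fx_t,x-p\rangle\ge0$. In case (ii) this gives $f(x)\ge f(x_t)$, and letting $t\to0$ gives $f(x)\ge f(p)$. In case (iii) it gives $\langle v,x-p\rangle\ge0$ for all $v\in Tx$, so $0\in Tp$ by maximality. $\square$

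The next lemma is the category argument familiar from work on local boundedness [15, 17].

**Lemma 2.2** *Let $K\subset H$ be closed and $F:K\to H$ monotone. For $M>0$, the set*

$$K_M=\{x\in K:\langle Fy,x-y\rangle\le M\|x-y\|\text{ for all }y\in K\}$$

*is closed. For every nonempty $G\subset K$ there are $x\in G$ and $\rho,M>0$ with $G\cap B(x,\rho)\subset K_M$.*

*Proof* Closedness is immediate. By (2.1), $x\in K_M$ whenever $M\ge\|Fx\|$. By Baire's theorem, some $K_M$ contains a nonempty relatively open subset of $\overline G$, and this subset meets $G$. $\square$

**Lemma 2.3** *Let $y\in C\setminus\operatorname{icr}C$. There is $w\in C$ such that, for all $\delta,\Lambda>0$, some continuous affine function $g$ satisfies*

$$g\le0\text{ on }C,\qquad g(y)>-\delta,\qquad g(w)=-\Lambda.$$

*Proof* Choose $w\in C$ with $y+t(y-w)\notin C$ for all $t>0$, and put $t=\delta/\Lambda$. By separation, some continuous affine $g$ is nonpositive on $C$ and positive at $y+t(y-w)$. Hence $tg(w)<(1+t)g(y)\le g(y)\le0$. Rescale $g$ so that $g(w)=-\Lambda$. $\square$

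## 3 Main results

We begin with the inequality on which the method rests. It is trivial for an operator bounded near $0$. In general it depends on $F$ being defined on the whole closed hull, and in this respect it resembles Simons' inequality [18].

**Theorem 3.1** *Let $v_n\to0$ in $H$, let $K$ be the closed convex hull of $\{v_n\}$, and let $F:K\to H$ be monotone. For every $\tau\in(0,1)$ and $r>0$, some rational convex combination $v$ of the $v_n$ satisfies*

$$\langle F(\tau v),v\rangle<r.$$

*Proof* Put $\Sigma_N=\operatorname{conv}\{v_n:n\ge N\}$. Then $\sup_{v\in\Sigma_N}\|v\|\to0$. Since $0\in K$, we have $mK+sK\subset K$ whenever $m,s\ge0$ and $m+s\le1$.

Let $G$ be the set of $x\in K$ for which there exist $m\ge0$, $\tau>0$, $\kappa>0$ and $N$ such that

$$x\in mK,\qquad m+\tau<1,\qquad\langle F(x+\tau v),v\rangle\ge\kappa\quad\text{for all }v\in\Sigma_N.\tag{3.1}$$

Steps 1–3 show that $G$ is empty. Suppose it is not. Take $x\in G$, $\rho$ and $M$ from Lemma 2.2, and let $m,\tau,\kappa,N$ belong to $x$ as in (3.1). Multiplying $F$, $M$ and $\kappa$ by one positive constant, we may assume $\tau\kappa=2$. Increasing $N$, we may also assume

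$$\|v\|<\min\{1,\rho,1/(4M)\}\quad\text{for all }v\in\Sigma_N.$$

Choose $d>0$ such that $T=\tau+2d$ satisfies $m+T<1$, and write $\varphi(y)=\langle Fy,y-x\rangle$. Monotonicity along rays gives

$$\varphi(x+su)\ge2\quad\text{for }u\in\Sigma_N,\ \tau\le s\le T.\tag{3.2}$$

*Step 1. If $u\in\Sigma_N$, $0<s\le T$ and $\varphi(x+su)<1$, then $s<\tau$ and $x+su\in K_M$.*

The inequality $s<\tau$ follows from (3.2). Fix $t\in(0,s)$ and put $\sigma=\tau-t$. For $v\in\Sigma_N$ let

$$y=x+tu+\sigma v,\qquad a=\langle Fy,u\rangle,\qquad b=\langle Fy,v\rangle.$$

By (3.2), $ta+\sigma b\ge2$. Applying (2.1) to $y$ and $x+su$ gives

$$(s-t)a-\sigma b\le\frac{s-t}{s}+\|F(x+su)\|\,\|v\|.$$

Eliminating $a$, we obtain

$$2\le\frac{s\sigma}{s-t}\,b+1+\frac{t}{s-t}\|F(x+su)\|\,\|v\|.$$

So $b\ge(s-t)/(2s\sigma)$ for all $v\in\Sigma_{N'}$, once $N'$ is large. Also $x+tu\in(m+t)K$ and $m+t+\sigma<1$. Hence $x+tu\in G\cap B(x,\rho)\subset K_M$. Letting $t\uparrow s$ proves the claim.

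*Step 2. We construct a comparison point $y^+$.*

Fix $w\in\Sigma_N$ and put

$$t^*=\max\{t\in[0,T]:x+tw\in K_M\},\qquad J=1+2\|F(x+Tw)\|.$$

For $0\le t<t^*$, the definition of $K_M$ gives $\langle F(x+tw),w\rangle\le M\|w\|\le1/4$. Thus $t^*\le\tau$ by (3.2).

Let $0<h\le d$, and put $t^+=t^*+h$ and $\sigma^+=T-t^+>0$. The point $x+t^+w$ lies in $B(x,\rho)\setminus K_M$, so it is not in $G$. It does lie in $(m+t^+)K$, and $m+t^++\sigma^+<1$. The last condition of (3.1) must therefore fail for it, on every $\Sigma_{N'}$. So there is $v\in\Sigma_N$ such that

$$M\|v\|\le h/4,\qquad\langle Fy^+,v\rangle<h,\qquad\text{where }y^+=x+t^+w+\sigma^+v.\tag{3.3}$$

Since $x+Tw-y^+=\sigma^+(w-v)$, inequality (2.1) gives $\langle Fy^+,w-v\rangle\le2\|F(x+Tw)\|$. Hence

$$\langle Fy^+,w\rangle\le J.\tag{3.4}$$

By (3.2), $2\le\varphi(y^+)\le(t^*+h)J+h$. As $h$ can be arbitrarily small, $t^*>0$.

*Step 3. We reach a contradiction.*

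Put $\zeta=d/(8J+4)$ and take an integer $L$ with $L\zeta\ge\tau$. Fix $h>0$ with

$$2^Lh\le\min\{\zeta,t^*d/4\},$$

and take $t^+$, $v$ and $y^+$ from Step 2. For $0\le i\le L$ define

$$t_i=t^+-2^ih,\qquad p_i=x+t_iw+i\zeta v.$$

Note that $t_0=t^*$ and $t_i\ge t^*/2$. We claim that

$$p_i\in K_M\quad\text{and}\quad t_i+i\zeta\le\tau\qquad(0\le i\le L).\tag{3.5}$$

For $i=L$ this contradicts the choice of $L$.

The claim holds for $i=0$. Assume it for $i-1$. Then $t_i+i\zeta\le\tau+\zeta<T$, so $p_i\in K$. With $\ell=2^{i-1}h$ we have $h\le\ell\le\zeta/2$ and

$$p_{i-1}-p_i=\ell w-\zeta v,\qquad y^+-p_i=2\ell w+d'v,$$

where $d'=T-(t_i+i\zeta)-2\ell\in[d,1]$. Let $a=\langle Fp_i,w\rangle$ and $b=\langle Fp_i,v\rangle$. Since $p_{i-1}\in K_M$,

$$\ell a-\zeta b\le M\ell\|w\|+M\|v\|\le\ell/2.\tag{3.6}$$

By (2.1), (3.3) and (3.4),

$$2\ell a+d'b\le2\ell J+h\le(2J+1)\ell.\tag{3.7}$$

If $a>0$, then (3.7) gives $b\le(2J+1)\ell/d$, and (3.6) gives $a\le3/4$. So $a\le3/4$ in every case. Using (3.7) once more,

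$$\varphi(p_i)=t_ia+i\zeta b\le\Big(t_i-\frac{2i\zeta\ell}{d'}\Big)a+\frac{i\zeta(2J+1)\ell}{d'}.$$

Here $i\zeta\le1$ and $2\ell/d'\le t^*/4\le t_i$, so the coefficient of $a$ lies in $[0,1]$. The last term is at most $1/8$. Hence $\varphi(p_i)\le7/8$, and Step 1 yields (3.5) for $i$. This proves that $G=\emptyset$.

*Step 4. We pass to rational coefficients.*

Now let $\tau$ and $r$ be as in the statement, and fix $\tau'\in(\tau,1)$. Since $0\notin G$, there is a convex combination $u=\sum_{i\le n}\lambda_iv_i$ with $\langle F(\tau'u),u\rangle<r$.

For $\alpha\in(0,1)$ choose a rational convex combination $v$ of $v_1,\dots,v_n$ whose coefficients are at least $(1-\alpha)\lambda_i$. Then $v=(1-\alpha)u+\sum_i\mu_iv_i$ with $\mu_i\ge0$ and $\sum_i\mu_i=\alpha$. For $y=\tau v$ and $\theta=(1-\alpha)\tau/\tau'$ we have

$$(1-\theta-\tau\alpha)y=\theta(\tau'u-y)+\tau\sum_i\mu_i(v_i-y).$$

By (2.1),

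$$(1-\theta-\tau\alpha)\langle Fy,y\rangle\le\theta\langle F(\tau'u),\tau'u-y\rangle+\tau\sum_i\mu_i\langle Fv_i,v_i-y\rangle.$$

As $\alpha\to0$ we have $y\to\tau u$, and so $\limsup\langle Fy,y\rangle\le\tau\langle F(\tau'u),u\rangle<\tau r$. Any sufficiently small $\alpha$ gives the required $v$. $\square$

The restriction $\tau<1$ means that we need some room beyond the evaluation point. A core point provides this room.

**Corollary 3.1** *Let $c\in\operatorname{icr}C$ and let $A:C\to H$ be monotone. Let $D\subset C$ contain $c$ and be closed under rational convex combinations. Then*

$$\inf_{y\in D}\langle Ay,y-z\rangle\le0\quad\text{for every }z\in\overline D.$$

*Proof* Choose $w_n\in D$ with $w_n\to z$ and $\|w_n-z\|\le1$. Choose $t>0$ with $z'=c+t(c-z)\in C$. For rational $\delta\in(0,1)$ put

$$z_\delta=(1-\delta)z+\delta c,\qquad\theta=1-\frac{\delta}{1+t},\qquad\tau=\frac{1-\delta}{\theta}<1.$$

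Then $z_\delta+\theta(C-z)=\theta C+(1-\theta)z'\subset C$. We may therefore apply Theorem 3.1 to $v_n=\theta(w_n-z)$ and the operator $A(z_\delta+\cdot)$, with $r=\delta$. It gives a rational convex combination $w$ of the $w_n$ such that $y=(1-\delta)w+\delta c\in D$ satisfies $\langle Ay,y-z_\delta\rangle<\delta$. Consequently,

$$(1-\delta)\langle Ay,y-z\rangle<\delta+\delta\langle Ay,c-y\rangle\le\delta+\delta\|Ac\|(1+\|z-c\|).$$

Let $\delta\to0$. $\square$

We now describe the method. Fix a lower triangular matrix $(\omega_{ni})$ whose rows are rational probability vectors, such that every finitely supported rational probability vector occurs as a row infinitely often. There are only countably many such vectors, so the matrix exists. It does not depend on the problem.

Given $c\in\operatorname{icr}C$, a monotone $A:C\to H$ and $\varepsilon>0$, put $z_1=c$ and

$$y_n=\sum_{i\le n}\omega_{ni}z_i,\qquad z_{n+1}=P_C[z_n-\beta_nAy_n],\tag{3.8}$$

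where

$$\beta_n=\begin{cases}\varepsilon/(1+\|Ay_n\|^2)&\text{if }\langle Ay_n,y_n-z_n\rangle\le\varepsilon,\\0&\text{otherwise.}\end{cases}$$

Stop at the first $n$ with $\beta_1+\dots+\beta_n\ge1/\varepsilon$, and return

$$x(A,\varepsilon)=\sum_{i\le n}\lambda_iy_i,\qquad\lambda_i=\frac{\beta_i}{\beta_1+\dots+\beta_n}.$$

Evaluation at matrix means of the iterates goes back to Mann [19]. The weighted output and the estimate (3.9) below are standard; see Bruck [8] and the accuracy certificates of [20]. The new point is that the procedure always stops.

**Theorem 3.2** *Let $c\in\operatorname{icr}C$. For every monotone $A:C\to H$ and every $\varepsilon>0$, the iteration (3.8) stops after finitely many steps, and*

$$\sum_i\lambda_i\langle Ay_i,y_i-x\rangle\le\varepsilon Q(x)\quad\text{for all }x\in C,\qquad Q(x)=\frac{\|x-c\|^2+3}{2}.\tag{3.9}$$

*Proof* Nonexpansiveness of $P_C$ and the choice of $\beta_n$ give, for $x\in C$,

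$$\|z_{n+1}-x\|^2\le\|z_n-x\|^2-2\beta_n\langle Ay_n,y_n-x\rangle+3\varepsilon\beta_n.\tag{3.10}$$

If the iteration stops, summing (3.10) proves (3.9).

Suppose it never stops, so that $\sum_n\beta_n\le1/\varepsilon$. By (2.1) and (3.10),

$$\|z_{n+1}-x\|^2\le\|z_n-x\|^2+\beta_n\big(2\|Ax\|\,\|y_n-x\|+3\varepsilon\big).\tag{3.11}$$

Let $r_n=\max_{i\le n}\|z_i-c\|$, so that $\|y_n-c\|\le r_n$. Summing (3.11) with $x=c$ gives $r_n^2\le2\|Ac\|r_n/\varepsilon+3$. Thus $\{z_n\}$ and $\{y_n\}$ are bounded.

By (3.11), $\|z_n-x\|$ now converges for every $x\in C$. If $x$ and $x'$ are weak cluster points of $\{z_n\}$, it follows that $\langle z_n,x-x'\rangle$ converges, whence $x=x'$. So $z_n\rightharpoonup z$ for some $z\in C$.

Let $D$ be the set of rational convex combinations of the $z_n$. Its closure is convex, hence weakly closed, and therefore contains $z$. Corollary 3.1 gives $y\in D$ with $\langle Ay,y-z\rangle<\varepsilon$. Then $\langle Ay,y-z_n\rangle\le\varepsilon$ for all large $n$. By the choice of the matrix, $y_n=y$ for infinitely many $n$. Hence $\beta_n=\varepsilon/(1+\|Ay\|^2)$ infinitely often, contrary to $\sum_n\beta_n<\infty$. $\square$

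Regularization now gives norm convergence. The argument is the usual one for the Browder–Tikhonov path, as in [7, Theorem 3.2], with (3.9) in place of an exact solution.

**Theorem 3.3** *Let $c\in\operatorname{icr}C$. Let $F:C\to H$ be monotone and $R:C\to H$ be $\eta$-strongly monotone. Choose positive numbers with $\gamma_k\to0$ and $\varepsilon_k/\gamma_k\to0$, and put*

$$x_k=x(F+\gamma_kR,\varepsilon_k).\tag{3.12}$$

*If $S\ne\emptyset$, then $x_k$ converges in norm to the unique $x^*\in S$ satisfying*

$$\langle Rp,p-x^*\rangle\ge0\quad\text{for all }p\in S.\tag{3.13}$$

*For $Rx=x-u$ this point is $P_Su$. If $S=\emptyset$, then $\|x_k\|\to\infty$.*

*Proof* By (3.9) and monotonicity,

$$\langle Fx+\gamma_kRx,x_k-x\rangle\le\varepsilon_kQ(x)\quad\text{for all }x\in C.$$

So the limit of every weakly convergent subsequence of $\{x_k\}$ lies in $S$. This proves the last assertion.

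Let $p\in S$. Then $\langle Fy_i,y_i-p\rangle\ge0$. Inequality (3.9), strong monotonicity of $R$ and convexity of the squared norm give

$$\langle Rp,x_k-p\rangle+\eta\|x_k-p\|^2\le\frac{\varepsilon_k}{\gamma_k}Q(p).\tag{3.14}$$

Hence $\{x_k\}$ is bounded. Suppose a subsequence converges weakly to $x^*$. Then $x^*\in S$, and (3.14) with $p=x^*$ shows that the subsequence converges in norm. Passing to the limit in (3.14) for arbitrary $p\in S$ gives (3.13).

If two distinct points $x^*,x^{**}\in S$ satisfied (3.13), then $\langle Rp,x^{**}-x^*\rangle=0$ for every $p$ strictly between them. This contradicts strong monotonicity. So the whole sequence converges. For $Rx=x-u$, Lemma 2.1(i), applied on $S$, identifies the limit as $P_Su$. $\square$

**Remark 3.1** Each step uses one value of $F$, one value of $R$ and one projection. No constant of $F$ or $R$ is needed, but the iterates of the current stage must be stored. The matrix can be chosen so that $y_n=z_n$ for all odd $n$. If then $\|A\|\le M$ on $C$, iteration (3.8) stops within $2\lceil(1+M^2)/\varepsilon^2\rceil$ steps, the usual order for subgradient methods. For unbounded operators we prove termination only.

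**Remark 3.2** Theorems 3.2 and 3.3 also hold when the operators satisfy their hypotheses on a closed convex set $C'\supset C$ and $c\in C\cap\operatorname{icr}C'$. One simply applies Corollary 3.1 on $C'$. In particular, they hold for every $C$ when $C'=H$.

We turn to the converse. The proof uses a resisting oracle in the sense of Nemirovski and Yudin [21]. Lemma 2.3 lets us cover each query by a thin but very steep piece of the function, which hides what lies beneath it.

**Theorem 3.4** *Suppose $\operatorname{icr}C=\emptyset$. For every randomized method on $C$ there is a convex pair $(f,F)$ such that $f$ attains its minimum and, with probability greater than $1/4$, the outputs do not converge weakly to a minimizer. In particular, every deterministic method fails on some such pair.*

*Proof* The set $C$ is not a singleton. Choose $b_+,b_-\in C$ and an affine function $s(x)=\langle e,x\rangle+s_0$ with $s(b_\pm)=\pm2$. Put $\delta_j=4^{-j}$ and $\pi_j=2^{-j-5}$. We simulate the method and construct nonrandom functions

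$$h_j=a_j\max\{0,1-\kappa_js\},\qquad0<a_j\le1,\quad\kappa_j\in\{1,-1\},$$

starting with $a_1=\kappa_1=1$.

*Step 1. The simulation.* Suppose $h_j$ and the first $j-1$ answers have been defined. They determine the random query $y_j$. Choose $\rho_j$, larger than all earlier radii, with $\mathbb P(\|y_j\|\ge\rho_j)\le\pi_j$. The conditional mean $\bar y_j$ of $y_j$ given $\|y_j\|<\rho_j$ belongs to $C$. Let $w_j$ be the point assigned to $\bar y_j$ by Lemma 2.3. Choose $0<t_j\le2^{-j}$ with $t_j\|e\|\,\|w_j-b_\pm\|\le2^{-j}$ for both signs. Then choose a continuous affine $g_j$ with

$$g_j\le0\text{ on }C,\qquad g_j(\bar y_j)>-\delta_j\pi_j,\qquad g_j(w_j)=-5/t_j.$$

By Markov's inequality, the relatively open set

$$O_j=\{y\in C:\|y\|<\rho_j,\ g_j(y)>-\delta_j\}$$

satisfies

$$\mathbb P(y_j\notin O_j)\le2\pi_j.\tag{3.15}$$

Define

$$\phi_j=h_j+2\delta_j+g_j,\qquad f_j=\max\{\phi_1,\dots,\phi_j\}.$$

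Each $\phi_i$ is the maximum of two affine pieces. List the pieces in order of $i$, and let $F_jy$ be the gradient of the first piece attaining $f_j(y)$. Answer the query with $(f_j(y_j),F_jy_j)$. This determines the output $x_j$.

If $\mathbb P(\kappa_js(x_j)>1/2)\le2/3$, keep $a_{j+1}=a_j$ and $\kappa_{j+1}=\kappa_j$. Otherwise *switch*: put $\kappa_{j+1}=-\kappa_j$, and choose $a_{j+1}\in(0,\delta_j]$ so small that $h_{j+1}\le\delta_j/2$ on $B(0,\rho_j)$.

*Step 2. The function.* The $h_j$ converge pointwise to a function $h$. It equals $h_j$ for large $j$ if there are finitely many switches, and it is $0$ otherwise. On $C$ put

$$f=\max\{h,\sup_j\phi_j\}.$$

For $y\in C$ we have $\limsup_j\phi_j(y)\le h(y)$. So $f(y)$ is finite and is attained by an affine piece of some $\phi_j$ or of $h$. Let $Fy$ be the gradient of the first attaining piece, using the pieces of $h$ only if no other piece attains. All pieces are minorants of $f$ on $C$. Hence $(f,F)$ is a convex pair, and both maps are Borel.

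Define

$$z_\pm=b_\pm+\sum_jt_j(w_j-b_\pm).$$

These are convergent convex series, so $z_\pm\in C$, and $1\le\pm s(z_\pm)\le3$. Since $g_j\le0$ on $C$, we have $g_j(z_\pm)\le t_jg_j(w_j)=-5$. Also $h_j(z_\pm)\le4$, so $\phi_j(z_\pm)<0$ for every $j$. The function $h$ vanishes at one of the points $z_\pm$ at least, and $f\ge h\ge0$. Thus $f$ attains the minimum value $0$, and $h=0$ at every minimizer.

*Step 3. Consistency.* On $O_j$ we have $\phi_j>h_j+\delta_j$. For $m>j$, either $h_m=h_j$ or $h_m\le\delta_j/2$ on $O_j$. Since $2\delta_m\le\delta_j/2$, in both cases $\phi_m\le h_j+\delta_j$ on $O_j$. Likewise $h\le h_j+\delta_j$ there. Consequently,

$$f=f_j\quad\text{and}\quad F=F_j\quad\text{on }O_j.\tag{3.16}$$

By (3.15), the simulation coincides with the true run on $(f,F)$ outside an event of probability at most $\sum_j2\pi_j=1/16$.

*Step 4. Failure.* Suppose there are finitely many switches, with final sign $\kappa$. Every minimizer $p$ satisfies $\kappa s(p)\ge1$. For all large $j$, the simulated output satisfies $\kappa s(x_j)\le1/2$ with probability at least $1/3$. Hence, with probability at least $1/3$, this happens infinitely often.

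Suppose instead that switches occur at $j_1<j_2<\cdots$. The signs alternate, so each event $|s(x_{j_k})-s(x_{j_{k+1}})|>1$ has probability at least $1/3$. Again, with probability at least $1/3$, infinitely many of them occur.

In both cases the simulated outputs fail to converge weakly to a minimizer with probability at least $1/3$. The true run therefore fails with probability at least $1/3-1/16>1/4$. $\square$

**Remark 3.3** The failure does not come from a poor choice of subgradients. By (3.16), $f$ agrees with $f_j$ on a relatively open set. The same proof therefore defeats a deterministic method that is told the whole subdifferential at each query, or even the germ of $f$ there.

**Theorem 3.5** *For a nonempty closed convex subset $C$ of a real Hilbert space, the following are equivalent.*

*(a) $\operatorname{icr}C\ne\emptyset$.*

*(b) Some deterministic method converges in norm to the minimum-norm point of $S$ for every monotone $F:C\to H$ with $S\ne\emptyset$.*

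*(c) Some randomized method converges weakly to a minimizer, with probability at least $3/4$, for every convex pair on $C$ that has a minimizer.*

*Proof* For (a)⇒(b), use Theorem 3.3 with $R=I$, and at each step output the latest completed point (3.12), or $c$ if there is none yet. Lemma 2.1(ii) gives (b)⇒(c), and Theorem 3.4 gives (c)⇒(a). $\square$

## 4 Applications

Consider the problem

$$\min\{f(x):x\in C\}\tag{4.1}$$

for a convex pair $(f,F)$. If $C$ has a core point and (4.1) is solvable, Theorem 3.3 with $R=I$ finds the minimum-norm minimizer. On such sets this removes both the differentiability and the growth hypothesis of [7, Theorem 4.1]. The intrinsic core also decides whether a method can know when to stop.

**Theorem 4.1** *Let $C$ be bounded and let $\varepsilon>0$. The following are equivalent.*

*(a) $\operatorname{icr}C\ne\emptyset$.*

*(b) Some deterministic method, for every convex pair, stops after finitely many queries at a point $x\in C$ with $f(x)\le\min_Cf+\varepsilon$.*

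*Proof* Assume (a), and let $\bar x=x(F,\varepsilon')$ with $\varepsilon'=2\varepsilon/(3+(\operatorname{diam}C)^2)$. By convexity and (3.9),

$$f(\bar x)-f(x)\le\sum_i\lambda_i\langle Fy_i,y_i-x\rangle\le\varepsilon\quad\text{for all }x\in C.$$

Now assume (b) and $\operatorname{icr}C=\emptyset$. By scaling we may take $\varepsilon=1$, and we may assume that the returned point is the last query. Run the simulation of Theorem 3.4 with $h_j\equiv0$ and no switches. The method is deterministic, so $y_j\in O_j$ for every $j$.

If the simulation never stops, then by (3.16) the method never stops on $(f,F)$. Suppose it stops after $n$ queries. The argument of Step 3 shows that $(f_n,F_n)$ gives the same answers. Now $f_n(y_n)>0$, whereas $f_n(z)\le2\delta_1-5<-4$ at $z=b_++\sum_{j\le n}t_j(w_j-b_+)\in C$. The returned point is therefore not $1$-optimal for $f_n$. $\square$

When no convergent sequence is available, one can ask how many successive limits are needed, as in the theory of the solvability complexity index [22]. For (4.1) on a separable set without core points, Theorem 3.4 and the next result show that the answer is exactly two.

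**Theorem 4.2** *Let $\{d_i\}$ be a dense sequence in $C$, and let $(f,F)$ be a convex pair with a minimizer. Let $x_{k,n}$ minimize $f+\|\cdot\|^2/k$ over $\{d_1,\dots,d_n\}$. Then $\lim_k\lim_nx_{k,n}$ exists in norm and is the minimum-norm solution of (4.1).*

*Proof* We first show, for any convex pair and any $r>\inf_Cf$, that the closed convex set $Y=\{f\le r\}$ has nonempty interior relative to $C$. The sets

$$Y_M=\{x\in Y:f(x)\le f(y)+M\|x-y\|\text{ for all }y\in C\},\qquad M\in\mathbb N,$$

are closed and cover $Y$. By convexity, the points with $f<r$ are dense in $Y$. Baire's theorem therefore gives $a\in C$ with $f(a)<r$, and $\rho,M>0$, such that $Y\cap B(a,\rho)\subset Y_M$. Decrease $\rho$ so that $M\rho<r-f(a)$.

If $y\in C\cap B(a,\rho)$ had $f(y)>r$, some $x$ on the segment $[a,y]$ would have $f(x)=r$. Then $x\in Y_M$, so $r\le f(a)+M\rho<r$, which is absurd. Thus $C\cap B(a,\rho)\subset Y$.

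Apply this to the function $f+\|\cdot\|^2/k$, with subgradients $Fx+2x/k$. It shows that $\{x_{k,n}\}_n$ is a minimizing sequence. By strong convexity, it converges in norm to the unique minimizer $p_k$.

Let $p$ be the minimum-norm minimizer of $f$. Comparing the values at $p_k$ and $p$ gives $\|p_k\|\le\|p\|$ and $f(p_k)\le f(p)+\|p\|^2/k$. Hence $p_k\rightharpoonup p$, and the bound on the norms gives $p_k\to p$. $\square$

We finish with the problems treated in [5] and in [7, Theorem 4.2].

**Corollary 4.1** *Let $c\in\operatorname{icr}C$ and $u\in H$, and define $x_k$ as in Theorem 3.3 with $Rx=x-u$.*

*(i) If $F$ is any selection of a maximal monotone operator $T$ with domain $C$ and $T^{-1}0\ne\emptyset$, then $x_k\to P_{T^{-1}0}u$.*

*(ii) If $F=I-T$, where $T:C\to C$ is a hemicontinuous pseudocontraction with a fixed point, then $x_k\to P_{\operatorname{Fix}(T)}u$.*

*Proof* Use Theorem 3.3 and Lemma 2.1. In (ii), pseudocontractivity means that $F$ is monotone, and taking $x=Tp$ in (1.1) shows that $S=\operatorname{Fix}(T)$. $\square$

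## 5 Conclusion

For operators given only on a closed convex set $C$, all continuity and growth hypotheses can be dropped precisely when $C$ has a core point. With such a point, an explicit regularized projection method converges in norm for every solvable monotone problem. Without one, no method converges for all solvable convex minimization problems with subgradients on $C$, although two successive limits suffice for these problems when $C$ is separable. We do not know whether two limits also suffice for general monotone operators on separable sets without core points.
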